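# Firing Bandits: Constant Regret Against the Best Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In the firing bandit model of crowdfunding, coins are drawn from an unknown reservoir and each pays once, on its $\tau$-th head. Jain and Jamieson gave an algorithm whose regret over $V$ flips, against the best fixed budget per coin, grows as $\sqrt V$ up to logarithms. We show that $\sqrt V$ is necessary for algorithms that set each coin's budget in advance, and that it disappears without this restriction. Flipping each coin once, and staying with it if it shows a head, has expected regret at most $1-1/\tau$ for every reservoir and horizon. This constant is optimal. We then require that every coin receive $m$ flips unless it fires sooner, and compete with budgets of at least $m$. We determine exactly which budgets can still be matched without learning. Under Jain and Jamieson's low conversion assumption, with its parameter known, we obtain expected regret bounded independently of $V$, $m$ and the reservoir. Without that assumption, a suitable $m$ forces regret $\Omega(\log V/\log\log V)$ for every fixed $\tau\ge2$.

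## 1. Introduction

A crowdfunding platform divides a limited number of page views among far more projects than it can fund, and a project counts only when it has collected $\tau$ pledges. Jain & Jamieson (2018) modeled this as the firing bandit problem. Their algorithm FiringUCB learns how many views to grant each project. If the best such budget leaves at least a fraction $\alpha$ of the projects unfunded, its regret after $V$ views grows as $\sqrt V$ up to logarithms. They give no lower bound.

We show that their benchmark can be met without learning anything. It suffices to show each project once and, if it receives a pledge, to keep showing it until it is funded.

Jain and Jamieson object, reasonably, that rejecting a project after one view is unfair. Most of this paper therefore concerns platforms that promise every project a *floor* of $m$ views. Under their assumption the regret stays bounded for every floor, even one as large as the best budget. The table summarizes the regret bounds for $\tau\ge2$.

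| Algorithms | Reservoirs | Worst-case expected regret |
|---|---|---|
| Budgets set in advance | Low conversion | $\Omega(\sqrt V)$ for fixed $\tau,\alpha$ (Theorem 3.1) |
| Unrestricted | All | Exactly $1-1/\tau$ at the worst $V$ (Theorem 2.1) |
| Any floor, $\alpha$ known | Low conversion | At most $(\tau/\alpha)^{O(1)}$ (Theorem 2.3) |
| Floor $m=\tau$ | Low conversion | $\Omega(\min\{\tau,1/\alpha\})$ for large $\tau$, $1/\alpha$, $V$ (Theorem 3.2) |
| Worst floor | All | $\Omega(\log V/\log\log V)$ for fixed $\tau$ (Theorem 3.3) |

The benchmark is always the best fixed budget that respects the floor. We make no claim against the best adaptive policy. After stating the problem, we present and analyze the algorithms in Section 2. Section 3 proves the lower bounds.

### 1.1. The Problem Statement

Fix $\tau\ge2$. A project is a coin whose hidden mean $\mu$ is drawn independently from a reservoir $F$ on $[0,1]$. At each of $V$ steps an algorithm flips either a new coin or an old one. A coin *fires* on its $\tau$-th head, pays 1, and leaves.

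An algorithm has **floor** $m$ if, on drawing a coin, it flips that coin $m$ times (or until it fires) before doing anything else. Every algorithm has floor 1.

An algorithm **sets budgets in advance** if it takes coins one at a time, fixes each coin's budget before its first flip, and never returns to a coin. The budget may depend on all earlier observations. FiringUCB is of this kind.

### 1.2. First Pledge Policies

A *policy* is a possibly randomized rule for when to abandon a single coin, given that coin's flips. The fixed budget policy $\pi_B$ abandons a coin that has not fired in $B$ flips. We use two other families.

- The **first pledge policy** $A_m$ abandons a coin whose first $m$ flips are tails, and flips every other coin until it fires.
- The **extension policy** $\pi_{b,s}$ runs $\pi_b$, and then grants up to $s$ more flips if the coin has exactly $\tau-1$ heads.

The advantage of $A_1$ has a short explanation. A fixed budget spends the most flips on the worst coins, because good coins fire early. Under $A_1$, a coin with $\mu>0$ receives $1+\mu(\tau-1)/\mu=\tau$ flips on average, whatever its mean. Moreover, no head is spent on a coin that is later abandoned.

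### 1.3. Related Work

The closest work is Jain & Jamieson (2018), from which we take the model, the benchmark and the low conversion assumption. Their experiments show that linear boundaries tuned to the reservoir can outperform FiringUCB. We know of no published improvement of their regret bound in this model.

A fixed budget is a restart cutoff. Luby et al. (1993) showed that a fixed cutoff is optimal when only completion is observed and the running time distribution is known, and that not knowing it costs a logarithmic factor. Cayci et al. (2020) learn cutoffs, with gap-dependent logarithmic regret for finitely many cutoffs and $O(\sqrt{V\log V})$ regret for a continuum. Bet-and-run heuristics (Friedrich et al., 2017) use early progress to choose a run. Guo et al. (2026) study prior-free abandonment when a single success completes a task.

Committing to an arm after an initial success is an old idea. The policy $A_1$ is the analogue of the non-recalling run strategies of Berry et al. (1997) with run length one. Our contribution is its comparison with every budget on every reservoir.

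It is also known that leaving the comparison class can improve learning rates (Audibert, 2007), and that bandit regret can be bounded given suitable knowledge of the optimal mean and the gap (Bubeck et al., 2013). We are not given the optimal rate, and must derive a gap from the model. Patil et al. (2021) study minimum exposure guarantees for finitely many arms. Our proofs use the sign change argument of total positivity (Karlin, 1968) and the two-point method (Tsybakov, 2009).

## 2. Our Approach

Imagine a coin flipped forever. Let $X_t$ count the heads in its first $t$ flips, and let $T_1$ and $T$ be the times of its first and $\tau$-th heads. For a policy $\pi$ and $\mu\sim F$, let $G(\pi)$ be the probability of firing, $n(\pi)$ the expected number of flips, and $\rho(\pi)=G(\pi)/n(\pi)$ the rate. For fixed budgets we write

$$G(B)=\mathbb P(T\le B),\qquad S(B)=1-G(B),\qquad n(B)=\sum_{t=0}^{B-1}S(t),\qquad \rho(B)=\frac{G(B)}{n(B)}.$$

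**Definition.** With floor $m$, let $\rho_*=\sup_{B\ge m}\rho(B)$. The **regret** is $R_V=V\rho_*-\mathbb E[\text{fires}]$, where "fires" counts the coins fired within $V$ flips.

Suppose budgets $B_i$ are set in advance, each capped at the number of flips remaining, and coin $i$ uses $v_i$ flips. Then $\mathbb E[\text{fires}]=\mathbb E\sum_iv_i\rho(B_i)$. So for these algorithms and $m=1$ our regret is that of Jain and Jamieson.

Suppose more generally that an algorithm takes coins one at a time, choosing from the past a policy $\pi^{(i)}$ of finite expected cost for coin $i$. Let $I\le V$ be the number of coins drawn. Letting the last coin finish adds at most one fire, and the event $\{I\ge i\}$ is decided before coin $i$ is drawn. Hence for every $\lambda\ge0$,

$$\lambda V-\mathbb E[\text{fires}]\le 1+\mathbb E\sum_{i\le I}\big(\lambda\, n(\pi^{(i)})-G(\pi^{(i)})\big).\tag{1}$$

Put $d_s(\mu)=\sum_{t=0}^{s-1}(1-\mu)^t$. Given $\mu$, the policy $A_m$ fires with probability $\mu d_m(\mu)=1-(1-\mu)^m$. Its expected cost is $\tau d_m(\mu)$ if $\mu>0$ and $m=d_m(0)$ if $\mu=0$. Therefore

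$$\rho(A_m)\ge r_m:=\frac{\mathbb E[\mu d_m(\mu)]}{\tau\,\mathbb E[d_m(\mu)]}=\frac{\mathbb P(T_1\le m)}{\tau\,\mathbb E\min(T_1,m)}.\tag{2}$$

**Low Conversion.** For $\alpha\in(0,1)$, let $\mathcal F(\alpha,m)$ contain the reservoirs for which $\rho_*$ is attained and the least maximizer $B^*\ge m$ satisfies $S(B^*)\ge\alpha$. For $m=1$ this includes every reservoir allowed by Jain and Jamieson. Any reservoir with mass at least $\alpha$ at zero belongs to $\mathcal F(\alpha,m)$, since then $S\ge\alpha$ and $\rho(B)\to0$.

### 2.1. Algorithm Overview

Without a floor, the algorithm applies $A_1$ to every coin.

**Theorem 2.1.** *Let $m=1$. For every $F$ and $V$, repeating $A_1$ gives $R_V\le1-1/\tau$. No algorithm has a smaller bound valid for all $F$ and $V$.*

Say that a policy $\pi$ *dominates* $B$ if $\rho(\pi)\ge\rho(B)$ for every reservoir. By (1), repeating such a policy fires at least $V\rho(B)-1$ coins in expectation.

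**Theorem 2.2.** *For $1\le m\le B_0$ the following are equivalent.*

*(a) Some policy with floor $m$ dominates every $B\ge B_0$.*

*(b) $A_m$ dominates every $B\ge B_0$.*

*(c) For every $B\ge B_0$ and $\mu\in[0,1]$,*

$$\frac{1-(1-\mu)^m}{\tau m}\ge\frac{\mathbb P(\mathrm{Bin}(B,\mu)\ge\tau)}{B}.\tag{3}$$

*The only policy that dominates every budget is $A_1$. As $\tau\to\infty$, uniformly in $m\ge2$, the least $B_0$ satisfying (c) is*

$$\Big(\frac12+o(1)\Big)\frac{(m-1)\,\tau^{3/2}}{\sqrt{\ln\tau}}.$$

For budgets closer to the floor, we have to learn. The key fact is that under low conversion, either $\pi_m$ is the best budget, or one of a bounded number of candidates beats the best budget by a constant factor. So the algorithm never has to resolve a near tie. Set

$$c=\frac{\alpha^5}{2^{12}\tau^4},\quad \varepsilon=\frac c{32},\quad K=\Big\lceil\frac{8\tau^3}{\alpha^2}\Big\rceil,\quad L=4Km,\quad \omega=\frac{c\alpha}{6\tau},\quad \theta=\frac{\varepsilon\alpha}{24K\tau}.$$

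The candidate set $\Pi$ contains $\pi_m$, $A_m$, and every $\pi_{b,s}$ such that $b\in[m,2Km]$ and $s\in[0,2Km]$ are multiples of $\lceil\omega m\rceil$. Thus $|\Pi|\le2+(1+2K/\omega)^2$. Let $M=\lceil\theta^{-2}\ln(96|\Pi|/\varepsilon)\rceil$.

For $\pi\in\Pi\setminus\{A_m\}$, let $Y_\pi$ indicate that $\pi$ fires a given coin, and let $Z_\pi$ count the flips it uses. For $A_m$ take $Y_\pi=\mathbf 1\{T_1\le m\}$ and $Z_\pi=\tau\min(T_1,m)$. Running $\pi_L$ on a coin reveals all these variables. In every case

$$G(\pi)=\mathbb EY_\pi,\qquad n(\pi)\le\mathbb EZ_\pi,\qquad Z_\pi\le L.$$

Define the *score* $\sigma(\pi)=\mathbb EY_\pi/\mathbb EZ_\pi$, and let $\Lambda=\max_{\pi\in\Pi}\sigma(\pi)$.

> **FallBack.** Input: $\tau,\alpha,m$. For rounds $j=1,2,\dots$:
>
> 1. *Explore.* Run $\pi_L$ on new coins until $jM$ exploration coins, counted over all rounds, have $T_1\le m$. Let $N_j$ be the total number of exploration coins so far.
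> 2. *Estimate.* On these coins compute $\hat\sigma(\pi)=\sum Y_\pi/\sum Z_\pi$. Let $\hat\pi_j$ maximize $\hat\sigma$ over $\Pi$.
> 3. *Test.* If $\hat\sigma(\hat\pi_j)\le(1+c/2)\hat\sigma(\pi_m)$, fall back to $\pi_m$ for all remaining coins.
> 4. *Exploit.* Otherwise run $\hat\pi_j$ on $2^jN_j$ new coins.

**Theorem 2.3.** *FallBack has floor $m$. There is $C=(\tau/\alpha)^{O(1)}$ such that $R_V\le C$ for all $m$, $V$ and $F\in\mathcal F(\alpha,m)$. If also $B^*>m$, then*

$$\mathbb E[\mathrm{fires}]\ge(1+c/2)\rho_*V-C.$$

The exponent in $C$ is large, and we have not optimized it. The guarantee is in expectation only: with small probability the algorithm falls back wrongly, and its surplus on the other runs pays for this.

### 2.2. Analysis: A Single Flip

Fix $B$, and let $G_\mu$ and $n_\mu$ be the values of $G(B)$ and $n(B)$ for a coin of mean $\mu$. Then $G_\mu$ is nondecreasing in $\mu$, $n_\mu$ is nonincreasing, and Wald's identity gives

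$$\mu n_\mu=\mathbb E_\mu\min(X_B,\tau)\ge\tau G_\mu.\tag{4}$$

We repeatedly use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance.

*Proof of Theorem 2.1.* By (4) and association, $\tau G(B)\le\mathbb E[\mu n_\mu]\le\mathbb E[\mu]\,n(B)$. So $\rho_*\le\mathbb E[\mu]/\tau$.

Repeating $A_1$ defines a Markov chain on pairs $(x,\mu)$. Here $x\in\{0,\dots,\tau-1\}$ counts the heads of the coin about to be flipped, and $x=0$ means that the coin is new. The law under which $x$ is uniform and $\mu\sim F$ independently is stationary. Indeed, a level $x\ge1$ keeps mass $(1-\mu)F(d\mu)/\tau$ and receives $\mu F(d\mu)/\tau$. Level 0 receives total mass $(\mathbb E[1-\mu]+\mathbb E[\mu])/\tau$, with a fresh mean.

Started from this law, the chain fires $V\mathbb E[\mu]/\tau$ coins in expectation. With probability $1/\tau$ it starts as our algorithm does. Otherwise it fires at most one coin before reaching level 0, and then runs our algorithm for a shorter time. Hence

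$$V\rho_*\le V\mathbb E[\mu]/\tau\le\mathbb E[\text{fires}]+1-1/\tau.$$

For the converse take $F=\delta_1$ and $V\equiv-1\pmod\tau$. Then $\rho_*=1/\tau$, and no algorithm fires more than $\lfloor V/\tau\rfloor$ coins. ∎

### 2.3. Analysis: Floors Without Learning

**Lemma 2.4.** *Let $B\ge\max(m,\tau)$, and let $F$ be arbitrary.*

*(i) If (3) holds for this $B$ and all $\mu$, then $r_m\ge\rho(B)$.*

*(ii) If $B\ge\tau m$, then $\tau r_m\ge\big(1-\frac{\tau m}{2B}\big)\,\mathbb E\min(X_B,\tau)/n(B)$.*

*Proof.* Put $h(\mu)=d_m(\mu)/n_\mu$ and $\bar h=\max(h,m/B)$. We first show that $\bar h$ is nondecreasing.

Let $\varphi(x)$ be the probability that a uniformly random $x$-subset of $\{1,\dots,B\}$ meets $\{1,\dots,m\}$. Then $\mu d_m(\mu)=\mathbb E_\mu\varphi(X_B)$, the function $\varphi$ is nondecreasing, and Bonferroni's inequalities give

$$\frac{xm}B-\binom x2\frac{m^2}{B^2}\le\varphi(x)\le\frac{xm}B.\tag{5}$$

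Suppose $0<\mu'<\mu<1$ and $h(\mu')>\gamma\ge m/B$. Let $w(x)=\varphi(x)-\gamma\min(x,\tau)$. By (4), $\mathbb E_{\mu'}w(X_B)>0$. The function $w$ is nonpositive for $x\le\tau$ and nondecreasing for $x\ge\tau$, so it is positive exactly on a set $\{x\ge x_0\}$. The likelihood ratio $\ell$ of $\mathrm{Bin}(B,\mu)$ to $\mathrm{Bin}(B,\mu')$ is increasing. Thus

$$\mathbb E_\mu w=\mathbb E_{\mu'}[w\ell]\ge\ell(x_0)\,\mathbb E_{\mu'}w>0,$$

which says that $h(\mu)>\gamma$. So $\bar h$ is nondecreasing on $(0,1)$, and on $[0,1]$ by continuity.

Let $Q(d\mu)=n_\mu F(d\mu)/n(B)$. By (2),

$$\tau r_m=\frac{\mathbb E_Q[\mu h]}{\mathbb E_Q[h]}\ge\frac{\mathbb E_Q[\mu h]}{\mathbb E_Q[\bar h]}.$$

By association, $\tau r_m\ge\mathbb E_Q[u]$ for every nondecreasing function $u$ with $\mu h\ge u\bar h$.

For (i), take $u=\tau G_\mu/n_\mu$. Then $\mu h\ge uh$ by (4), $\mu h\ge um/B$ by (3), and $\mathbb E_Q[u]=\tau\rho(B)$.

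For (ii), (5) and the monotonicity of $\varphi$ give $\varphi(x)\ge(1-\frac{\tau m}{2B})\frac mB\min(x,\tau)$. Hence $h\ge(1-\frac{\tau m}{2B})\bar h$. Take $u=(1-\frac{\tau m}{2B})\mu$ and apply (4). ∎

*Proof of Theorem 2.2.* Lemma 2.4(i) and (2) show that (c) implies (b), since budgets below $\tau$ have rate zero. Clearly (b) implies (a).

Let $\pi$ be as in (a). For $F=\delta_{1/2}$ we have $\rho(B)\to1/(2\tau)$, so $\rho(\pi)\ge1/(2\tau)$. By Wald's identity, the expected number of heads is then at most $\tau G(\pi)$. So $\pi$ almost surely never abandons a coin that has shown a head. Every finite sequence of flips has positive probability when $\mu=1/2$, so this holds for every $\mu$. Thus $\pi$ is $A_W$ for an independent random $W\ge m$. The reservoir $(\delta_0+\delta_1)/2$ forces $\mathbb EW<\infty$.

Now fix $\mu>0$, take $F=(1-t)\delta_{t^2}+t\delta_\mu$, and let $t\to0$. We have $\rho(B)\ge tG_\mu/B$, while

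$$\frac{\rho(\pi)}t\to\frac{\mathbb E[1-(1-\mu)^W]}{\tau\,\mathbb EW}\le\frac{1-(1-\mu)^m}{\tau m},$$

because $(1-(1-\mu)^k)/k$ is nonincreasing in $k$. This proves (c). If $\pi$ dominates every budget, the same limit with $\mu=1$ and $B=\tau$ gives $\mathbb EW\le1$, so $\pi=A_1$. Conversely, for $m=1$, (3) is Markov's inequality.

For the asymptotics, put

$$\eta=\sqrt{\frac{\ln\tau}\tau},\qquad\beta=\frac{(m-1)\tau}{2B},\qquad y=\frac{B\mu}\tau.$$

Then (3) reads $G_\mu\le\psi(y)$, where $\psi(y)=B(1-(1-\mu)^m)/(\tau m)$ is nondecreasing. By Bonferroni's inequalities,

$$y-\beta y^2\le\psi(y)\le y-\beta y^2+\beta^2y^3.$$

Suppose $\beta\le2\eta$ and $y=1+\kappa\eta$ with $\kappa\in(0,1]$ fixed. Then $\mu=2\beta y/(m-1)=O(\eta)$, so $X_B$ has mean $\tau y$ and variance $\tau(1+O(\eta))$. The Berry–Esseen theorem gives, uniformly in $m$ and $B$,

$$1-G_\mu=(1+o(1))\,\Phi(-\kappa\sqrt{\ln\tau})+O(\tau^{-1/2}).\tag{6}$$

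Fix $t\in(0,1)$. Take $B=\lfloor(m-1)\tau/(2(1+t)\eta)\rfloor$ and $y=1+\eta$. Then $\psi(y)\le1-t\eta+o(\eta)$, while $G_\mu=1-o(\eta)$ by (6). So (3) fails for this $B$ when $\tau$ is large.

Conversely, suppose $\beta\le(1-t)\eta$. Put $\kappa=1-t/2$ and $\zeta=\tau^{-\kappa/2}$, so that $\eta=o(\zeta)$. For large $\tau$, (3) holds in each of three ranges.

- If $y\ge1+\kappa\eta$, then $\psi(y)\ge\psi(1+\kappa\eta)\ge1$.
- If $1-\zeta/2\le y\le1+\kappa\eta$, then (6), monotonicity and $\kappa^2<\kappa$ give $G_\mu\le1-\zeta\le\psi(y)$.
- If $y\le1-\zeta/2$, then Chebyshev's variance bound gives $G_\mu\le4y/(\tau\zeta^2)\le y/2\le\psi(y)$.

Since $t$ is arbitrary, the least $B_0$ is $(1+o(1))(m-1)\tau/(2\eta)$. ∎

### 2.4. Analysis: Improving on the Best Budget

For the rest of Section 2, let $F\in\mathcal F(\alpha,m)$. We exclude the trivial reservoir $\delta_0$, so $\rho_*>0$. Every policy with floor $m$ costs at least $n(m)\ge\alpha m$.

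**Lemma 2.5.** *If $B^*>m$, then $\Lambda\ge(1+c)\rho_*$.*

*Proof.* Write $B=B^*\ge\tau$, $\lambda=\rho_*$, $f_x=\mathbb P(X_B=x)$ and $q=\mathbb P(T=B)=\tau f_\tau/B$. We have $G(B)=\lambda n(B)$ and, since $B-1\ge m$, also $G(B-1)\le\lambda n(B-1)$. Hence

$$q\ge\lambda S(B-1)\ge\lambda S(B)\ge\lambda\alpha,\qquad\alpha\lambda B\le G(B)\le\lambda B.\tag{7}$$

The sequence $f_x/\binom Bx=\mathbb E[\mu^x(1-\mu)^{B-x}]$ is log-convex by Cauchy–Schwarz. So for $1\le x\le B-1$,

$$f_x^2\le\frac{x+1}x\cdot\frac{B-x+1}{B-x}\,f_{x-1}f_{x+1}\le4f_{x-1}f_{x+1}.\tag{8}$$

*Case 1: $B\ge Km$.* By (7), $f_\tau\ge\alpha G(B)/\tau$. Also $f_{\tau+1}\le G(B)$, so (8) gives $f_{\tau-1}\ge\alpha^2G(B)/(4\tau^2)$. With $t=\alpha^2/(16\tau^2)$ we obtain

$$\mathbb E\min(X_B,\tau)\ge\tau G(B)+(\tau-1)f_{\tau-1}\ge(1+2t)\,\tau G(B).$$

Since $\tau m/(2B)\le t$, Lemma 2.4(ii) gives $\sigma(A_m)=r_m\ge(1-t)(1+2t)\lambda\ge(1+c)\lambda$.

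In the other two cases we find a policy $\pi_{b,s}$ with $m\le b<Km$, $s\le b$, and rate at least $(1+2c)\lambda$. We then round it to the grid.

*Case 2: $B<Km$ and $B<32\tau^2/\alpha^2$.* The policy $\pi_{B-1,1}$ fires the same coins as $\pi_B$, and saves a flip whenever $X_{B-1}\le\tau-2$. Given $X_B=\tau-1$, the last flip is a head with probability at least $1/B$. So the expected saving is at least $S(B)/B\ge\alpha/B$. As $n(B)\le B$, the rate is at least $(1+\alpha/B^2)\lambda\ge(1+2c)\lambda$.

*Case 3: $32\tau^2/\alpha^2\le B<Km$.* Take $\pi_{B,s}$ with $s=\lfloor\alpha^2B/(32\tau^2)\rfloor\ge\alpha^2B/(64\tau^2)$. The extension costs at most $sf_{\tau-1}$ flips in expectation.

To bound this cost, put $y=q/\lambda$. By (7), $y\ge f_{\tau-1}+f_{\tau-2}$ and $f_\tau=\lambda By/\tau\le y/(2\alpha)$. If $f_{\tau-1}\ge y/2$, then (8) gives $f_{\tau-2}\ge\alpha y/8$. So whether or not $f_{\tau-1}\ge y/2$,

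$$\lambda f_{\tau-1}\le(1-\alpha/8)\,q.$$

Counting only the outcomes with exactly one head in the $s$ extra flips, the extension raises the firing probability by at least

$$s\binom B{\tau-1}\mathbb E\big[\mu^\tau(1-\mu)^{B-\tau+s}\big]\ge s\big(q-s\,\mathbb E[\mu\mathbf 1\{T=B\}]\big).$$

Here we used $\binom B{\tau-1}\ge\binom{B-1}{\tau-1}$ and $(1-\mu)^s\ge1-s\mu$. Moreover, by (7),

$$\mathbb E[\mu\mathbf 1\{T=B\}]=\frac{\tau(\tau+1)}{B(B+1)}\,\mathbb P(X_{B+1}=\tau+1)\le\frac{2\tau^2G(B)}{B^2}\le\frac{2\tau^2q}{\alpha B}.$$

So the firing probability rises by at least $sq(1-\alpha/16)$, and

$$G(\pi_{B,s})-\lambda n(\pi_{B,s})\ge\frac{sq\alpha}{16}\ge\frac{\alpha^4\lambda B}{2^{10}\tau^2}.$$

Since $n(\pi_{B,s})\le2B$, the rate is at least $(1+2c)\lambda$.

*Rounding.* Round $b$ and $s$ up to multiples $b'$ and $s'$ of $\lceil\omega m\rceil$. Each grows by less than $\omega m$, so $\pi_{b',s'}\in\Pi$ and $s'\le2b$. The firing probability does not decrease.

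For the cost, note that $n(\pi_{b,s})=n(b)+\mathbb E[\mathbf 1\{X_b=\tau-1\}d_s(\mu)]$. The $(\tau-1)$-th head occurs at flip $k$ with probability $\frac{\tau-1}k\mathbb P(X_k=\tau-1)\le\tau/k$. So rounding adds at most

$$2\omega m+s'\,\frac{\tau\omega m}b\le3\tau\omega m=\frac{c\alpha m}2\le\frac c2\,n(\pi_{b,s})$$

flips. Hence $\Lambda\ge\lambda(1+2c)/(1+c/2)\ge(1+c)\lambda$. ∎

### 2.5. Analysis: Arbitrary Floors

Let $p=\mathbb P(T_1\le m)>0$. Splitting $L$ flips into $4K$ blocks of length $m$ gives $\mathbb EY_\pi\le\mathbb P(T_1\le L)\le4Kp$. Also $\mathbb EZ_\pi\ge\alpha m$ and $\sigma(A_m)\ge p/(\tau m)$. With $D=16K^2/\alpha$, it follows that

$$p\le\tau m\Lambda,\qquad\Lambda L\le Dp.\tag{9}$$

Draw an infinite sequence of exploration coins in advance, so that $N_j$ and the estimates of round $j$ are defined whether or not that round is reached. Let $\mathcal E_j$ be the event that $N_j\ge jM/(2p)$ and that these estimates satisfy $|\hat\sigma(\pi)-\sigma(\pi)|\le\varepsilon\Lambda$ for all $\pi\in\Pi$.

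**Lemma 2.6.** *For every $j\ge1$, $\mathbb P(\mathcal E_j^c)\le\varepsilon16^{-j}$.*

*Proof.* For i.i.d. $W_i\in[0,1]$ with mean $w$ we have $\mathbb Ee^{\pm\theta(W_i-w)}\le e^{\theta^2w}$. By Ville's maximal inequality, with probability at least $1-2e^{-\theta^2jM}$,

$$\Big|\sum_{i\le k}(W_i-w)\Big|\le\theta kw+\theta jM\quad\text{for all }k.$$

Apply this to $\mathbf 1\{T_1\le m\}$, to each $Y_\pi$, and to each $Z_\pi/L$. The total failure probability is at most $6|\Pi|e^{-\theta^2jM}\le\varepsilon16^{-j}$.

Suppose none of these bounds fails, and take $k=N_j$. The first gives $jM\le2pN_j$, since $\theta\le1/3$. For the sample means, the others together with (9) give

$$|\bar Y_\pi-\mathbb EY_\pi|\le6K\theta p\le\tfrac\varepsilon4\Lambda\,\mathbb EZ_\pi,\qquad|\bar Z_\pi-\mathbb EZ_\pi|\le3\theta L\le\tfrac\varepsilon4\,\mathbb EZ_\pi.$$

Hence $|\hat\sigma(\pi)-\sigma(\pi)|\le(\varepsilon\Lambda/2)/(1-\varepsilon/4)\le\varepsilon\Lambda$. ∎

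*Proof of Theorem 2.3.* Every policy used has floor $m$. Set $\lambda=\rho_*$ if $B^*=m$, and $\lambda=(1-3\varepsilon)\Lambda$ if $B^*>m$. In both cases $\lambda\le\Lambda$. We claim that on $\mathcal E_j$, if round $j$ exploits, then

$$\sigma(\hat\pi_j)\ge\lambda+\varepsilon\Lambda.\tag{10}$$

On $\mathcal E_j$ we have $\hat\sigma(\hat\pi_j)\ge(1-\varepsilon)\Lambda$, which gives (10) when $B^*>m$. When $B^*=m$, passing the test implies $\hat\sigma(\hat\pi_j)-\hat\sigma(\pi_m)\ge\frac c3\hat\sigma(\hat\pi_j)\ge8\varepsilon\Lambda$. Since $\sigma(\pi_m)=\lambda$, (10) follows again.

We now split the sum in (1) into four parts. By (9), no coin contributes more than $Dp$.

*Exploration.* Let $O_j$ be the event that round $j$ begins within the horizon. It is independent of $N_j-N_{j-1}$, which has mean $M/p$ (with $N_0=0$). So exploration contributes at most $DM\sum_j\mathbb P(O_j)$.

*Exploitation on $\mathcal E_j$.* By (10) and (9), each such coin contributes at most $-\varepsilon\Lambda\alpha m\le-\varepsilon\alpha p/\tau$. On $O_{j+1}\cap\mathcal E_j$, round $j$ has completed at least $2^{j-1}M/p$ of them. For $j\ge j_0:=\lceil\log_2(2D\tau/(\varepsilon\alpha))\rceil$ their total is at most $-DM$, which pays for the exploration in round $j+1$. So the first two parts together contribute at most

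$$DM\Big(j_0+\sum_j\mathbb P(\mathcal E_j^c)\Big)\le DM(j_0+1).$$

*Exploitation on $\mathcal E_j^c$.* The variable $N_j$ is negative binomial, so $\mathbb EN_j^2\le2(jM/p)^2$. By Cauchy–Schwarz and Lemma 2.6, this part contributes at most

$$Dp\sum_j2^j\,\mathbb E[N_j\mathbf 1_{\mathcal E_j^c}]\le\sqrt2\,DM\sum_jj2^{-j}\le3DM.$$

*After falling back.* If $B^*=m$, these coins contribute zero. If $B^*>m$, Lemma 2.5 gives $\sigma(\pi_m)\le\Lambda/(1+c)\le(1-24\varepsilon)\Lambda$. On $\mathcal E_j$ we then have

$$(1+c/2)\,\hat\sigma(\pi_m)\le(1+16\varepsilon)(1-23\varepsilon)\Lambda<(1-\varepsilon)\Lambda\le\hat\sigma(\hat\pi_j),$$

so round $j$ does not fall back. The algorithm therefore falls back with probability at most $\varepsilon$. The coins drawn afterwards use at most $V+m$ flips, so they contribute at most $\varepsilon\Lambda(V+m)\le\varepsilon\Lambda V+D$.

Put $C=1+D+DM(j_0+4)=(\tau/\alpha)^{O(1)}$. If $B^*=m$, (1) gives $R_V\le C$. If $B^*>m$, (1) and Lemma 2.5 give

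$$\mathbb E[\text{fires}]\ge(1-4\varepsilon)\Lambda V-C\ge(1+c/2)\rho_*V-C.\qquad∎$$

## 3. Lower Bounds

Each lower bound uses two reservoirs $F_+$ and $F_-$, and we write $R^\pm$ for the two regrets. The algorithm may know $V$ and both reservoirs.

### 3.1. Budgets Set in Advance

The first bound shows that no algorithm of FiringUCB's kind can improve its exponent of $V$.

**Theorem 3.1.** *Let $\tau\ge2$, $\alpha\in(0,1)$, $m=1$ and $V\ge\tau^2$. Every algorithm that sets budgets in advance has $R_V\ge(1-\alpha)\sqrt V/(1024\tau)$ on some $F\in\mathcal F(\alpha,1)$.*

*Proof.* Let $p=(1-\alpha)/4$. For $u\in[1/2,5/4]$ put $\mu=1-u/\tau^2$, and consider the reservoir $(1-p)\delta_0+p\delta_\mu\in\mathcal F(\alpha,1)$. It has $S\ge3/4$ and $\rho(\tau)=p\mu^\tau/\tau\ge3p/(8\tau)$.

Let $z(t)=\mathbb P(T=t+1)/S(t)$. Then $z(\tau)=\chi(u)\rho(\tau)$, where $\chi(u)=u/(1-p\mu^\tau)$. For $i\ge1$,

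$$\frac{\mathbb P(T=\tau+i+1)}{\mathbb P(T=\tau+i)}=\frac{(1-\mu)(\tau+i)}{i+1}\le\frac{15}{32},$$

so $z(t)\le z(\tau)$ for all $t\ge\tau$. For $B>\tau$, the rate $\rho(B)$ is a weighted average of $\rho(\tau)$, with weight $\tau$, and of $z(\tau),\dots,z(B-1)$, with weights $S(t)$. The latter carry at least a fraction $1/(2\tau)$ of the total weight.

There is $u_0\in[3/4,1]$ with $\chi(u_0)=1$, and $(\ln\chi)'\ge4/5-1/6>1/2$ throughout. Let $\Delta=\tau/(4\sqrt V)\le1/4$, and let $F_\pm$ correspond to $u_\pm=u_0\pm\Delta$. Then $\chi(u_+)\ge1+\Delta/3$ and $\chi(u_-)\le1-\Delta/3$.

Put $\gamma=p\Delta/(16\tau^2)$. Under $F_-$, every budget $B>\tau$ has rate at most $\rho(\tau)-\gamma$. Under $F_+$, every budget $B\le\tau$ has rate at most $\rho(\tau+1)-\gamma$. If $H$ counts the flips made under budgets larger than $\tau$, then

$$R^-\ge\gamma\,\mathbb E_-H,\qquad R^+\ge\gamma\,(V-\mathbb E_+H).$$

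Reveal to the algorithm which coins have mean zero. With $x=u_+/\tau^2$, each flip adds at most $(2\Delta/\tau^2)^2/(x(1-x))\le8\Delta^2/\tau^2$ to the Kullback–Leibler divergence between the two runs. The total is at most $1/2$, so Pinsker's inequality gives $\mathbb E_+H-\mathbb E_-H\le V/2$. Hence $\max(R^+,R^-)\ge\gamma V/4$, as claimed. ∎

### 3.2. Floors Under Low Conversion

In the last two bounds the algorithm may return to old coins. Call a flip *optional* if its coin has already had $m$ flips, and let $H$ now count the optional flips. We first show that the constant in Theorem 2.3 must grow polynomially when $\tau$ and $1/\alpha$ grow together.

**Theorem 3.2.** *Let $m=\tau$ and $\min\{\tau,1/\alpha\}>40$. For all sufficiently large $V$, every algorithm with floor $m$ has $R_V\ge\min\{\tau,1/\alpha\}/6000$ on some $F\in\mathcal F(\alpha,m)$.*

*Proof.* Put $u=\max\{\alpha,1/\tau\}$, $\Delta=40u$, $N=1/(16\Delta^2)$ and $\mu_0=N\tau/V$. Limits are as $V\to\infty$. Let

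$$F_\pm=\alpha\delta_0+p_\pm\delta_1+(1-\alpha-p_\pm)\delta_{\mu_0},\qquad p_\pm=(1\pm\Delta)\mu_0.$$

Under $F_+$ we have $V\rho(\tau)\ge(1+\Delta)N$. Under $F_-$ take $B=\lceil2\tau/\mu_0\rceil$. Chebyshev's variance bound gives $G(B)\ge(1-\alpha)(1-2/\tau)\ge1-3u$. Also $n(B)\le\tau/\mu_0+\alpha B\le(1+3u)\tau/\mu_0$. So $V\rho(B)\ge(1-6u)N$.

The algorithm draws at most $(V-H)/\tau+1$ coins. Each coin that fires has mean 1, or has mean $\mu_0$ and at least two heads in its first $\tau$ flips, or receives at least $\tau-1$ optional heads. The expected number of the second kind is at most $(\tau\mu_0)^2(V/\tau+1)=o(1)$. An optional flip is a head with probability at most $\mu_0$. With $x_\pm=\mathbb E_\pm H/V$ and $\tau/(\tau-1)\le1+2u$, we get

$$\mathbb E_\pm[\text{fires}]\le N\big[(1\pm\Delta)(1-x_\pm)+(1+2u)x_\pm\big]+o(1).$$

Therefore $R^++R^-\ge N[\Delta(1+x_+-x_-)-10u]-o(1)$.

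The means of the first $\lfloor V/\tau\rfloor+1$ coins determine the law of the run. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, these means have total divergence at most $(4+o(1))\Delta^2N<1/2$. Pinsker's inequality gives $|x_+-x_-|\le1/2$. So $R^++R^-\ge10uN-o(1)=1/(2560u)-o(1)$. ∎

### 3.3. Floors Without Low Conversion

Theorem 2.1 needs no assumption on the reservoir. The next result shows that Theorem 2.3 does.

**Theorem 3.3.** *For every $\tau\ge2$ there is $c_\tau>0$ such that the following holds for all sufficiently large $V$. With $m=\lfloor\ln V/(3\ln\ln V)\rfloor$, every algorithm with floor $m$ has $R_V\ge c_\tau\ln V/\ln\ln V$ on some reservoir.*

The construction hides a few slow coins among fast ones until just before the floor ends. Almost every coin that survives the floor then lacks exactly one head, so head counts give little advantage over a fixed budget.

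*Proof.* Limits are as $V\to\infty$, and constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\tau$. We will choose a small constant $a>0$ and a large constant $\Gamma$, both depending only on $\tau$.

Put $J=m-\tau$, $\Delta=\Gamma/m$ and $k_j=\binom{j+\tau-1}{\tau-1}$. Define $\xi$ by $Vk_J\xi^J=a/\Delta^2$. Then $\xi=m^{-3+o(1)}=o(\Delta)$. Let

$$\mu_\pm=\frac{1\pm\Delta}\tau,\qquad p_\pm=\Big(\frac\xi{1-\mu_\pm}\Big)^J\le(4\xi)^J,\qquad F_\pm=(1-p_\pm)\delta_{1-\xi}+p_\pm\delta_{\mu_\pm}.$$

*Step 1: the reservoirs are hard to distinguish.* Reveal all flips of a coin up to its firing time. There are $k_j$ such records with $j$ tails, and each has probability

$$P_\pm(j)=(1-p_\pm)g(j)+s_\pm(j),\qquad g(j)=(1-\xi)^\tau\xi^j,\qquad s_\pm(j)=\xi^J\mu_\pm^\tau(1-\mu_\pm)^{j-J}.$$

Let $s=\max(s_+,s_-)$. Comparing logarithms gives $|s_+(j)-s_-(j)|\le O(\Delta)(1+|j-J|)s(j)$. Also $P_++P_-\ge\max(g,s)$ and $\sum_jk_jg(j)=1$. So the squared Hellinger distance satisfies

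$$\sum_jk_j\big(\sqrt{P_+(j)}-\sqrt{P_-(j)}\big)^2\le2(4\xi)^{2J}+O(\Delta^2)\sum_jk_j\,\frac{(1+|j-J|)^2s(j)^2}{\max(g(j),s(j))}.$$

The first term is $o(\Delta^2\xi^J)$. For $j=J+i$ with $i\ge0$, the summand is at most $k_J\xi^J(1+i)^{\tau+1}(1-\frac1{2\tau})^i$. For $j=J-i$ we have $s(j)\le4^i\xi^J$, so the summand is $O(k_J\xi^J(1+i)^2(16\xi)^i)$. The total is therefore $O(\Delta^2k_J\xi^J)=O(a/V)$.

Squared Hellinger distance is subadditive over independent coins, and at most $V$ coins are drawn. For small $a$, the two runs are thus within total variation distance $1/2$.

*Step 2: the survivors.* Call a coin a *survivor* if $T>m$. Call it *marginal* if it has mean $\mu_\pm$ and $X_m=\tau-1$. A coin is marginal with probability

$$k_{J+1}\xi^J\mu_\pm^{\tau-1}(1-\mu_\pm)=(1+o(1))w,\qquad w:=k_J\xi^J\tau^{1-\tau}(1-1/\tau).$$

Other survivors have total probability $O(m^{\tau-2}\xi^J+m^{\tau-1}\xi^{J+1})=O(w/m)$. Put $N=wV/\tau=\Theta(a/\Delta^2)$, which tends to infinity.

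Let $U$ count the coins fired by optional flips. It is at most the number of survivors among the first $\lfloor V/\tau\rfloor+1$ coins, a binomial variable with mean $(1+o(1))N$. So $\mathbb E_\pm U=\mathbb E_\pm\min(U,N)+o(N)$, and Step 1 gives

$$\mathbb E_+U-\mathbb E_-U\le N/2+o(N).\tag{11}$$

*Step 3: the reward of the algorithm.* Let $\lambda_\pm$ be the value of $\rho(m)$ under $F_\pm$. We have $\tau\le n(m)\le\mathbb E_\pm T=\tau+O(\xi)$ and $S(m)=O(w)=o(\xi)$. So $\lambda_\pm=1/\tau+O(\xi)$, and

$$v_\pm:=1-\lambda_\pm/\mu_\pm=\pm(1+o(1))\Delta.$$

Charge $\lambda_\pm$ per flip and credit 1 per fire. A completed floor has expected profit zero. The unplayed part of the last floor has expected length at most $\tau/\mu_-=O(1)$. By Wald's identity, optional flips of marginal coins have expected profit $v_\pm$ times the expected number of such coins fired. Every other survivor earns at most 1 from optional flips. Hence

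$$\mathbb E_\pm[\text{fires}]\le\lambda_\pm V+v_\pm\mathbb E_\pm U+O(N/m)+O(1).\tag{12}$$

*Step 4: the benchmark.* Under $F_-$ we use $\rho_*\ge\lambda_-$. Under $F_+$ we use $\rho_*\ge\lim_{B\to\infty}\rho(B)=1/\mathbb E_+T$. Since

$$1-\lambda_+\mathbb E_+T=\mathbb E_+\big[\mathbf 1\{T>m\}\big(1-\lambda_+(T-m)\big)\big]\ge(1+o(1))w\Delta-O(w/m),$$

we obtain $V\rho_*\ge\lambda_+V+(1+o(1))N\Delta-O(N/m)$. Combining these two benchmarks with (11) and (12) gives

$$R^++R^-\ge N\Delta\Big(\frac12-O(1/\Gamma)-o(1)\Big)-O(1).$$

Choose $\Gamma$ large. Since $N\Delta=\Theta(am/\Gamma)$, one of the two regrets is $\Omega(m)$. ∎

Two gaps remain. We have not matched the polynomial in Theorem 2.3 with the lower bound of Theorem 3.2, and we do not know whether the rate in Theorem 3.3 is attainable.
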